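# On attainability of Kendall's tau correlograms by mixing time series

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence is the Kendall's tau correlogram of a stationary process exactly when its Toeplitz matrices lie in the cut polytope, but the extremal mixtures that prove this are not ergodic. It is shown that every absolutely summable sequence of this kind is attained by a $\beta$-mixing process, once its values at non-zero lags are multiplied by any factor $\lambda<1$. Up to this factor, the correlograms of finitely dependent and of geometrically mixing processes are characterized. Attainability extends to long memory with power-law spectral poles. Every symmetric binary Markov chain of finite order with positive transition probabilities is shown to describe the whole concordance signature of a geometrically mixing process.

Summability is the exact threshold. For strongly mixing processes and for functions of independent noise, one third of the Kendall spectral mass is proved to have a lower semicontinuous density. It follows that, among sequences with a bounded spectral density and a given monotone rate of decay, the supremum of the factors $\lambda$ that these processes can always achieve is $1$ if the rate is summable and $1/2$ if it is not. For Blomqvist's beta the supremum is $1$ in both cases.

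## 1. Introduction

Serial dependence in heavy-tailed data is often summarized by Kendall's tau between $X_t$ and $X_{t+h}$, viewed as a function of the lag $h$. Ferguson et al. (2000) used this correlogram to test for serial independence, and Van Hecke et al. (2018) developed its spectral analysis. A modeler who prescribes or smooths such a correlogram needs to know whether it belongs to a time series. The answer is of most use when that series forgets its past, since inference from a single path relies on some form of mixing.

For random vectors the problem was solved by McNeil et al. (2022). They proved that the Kendall's tau matrices form the cut polytope, and that the concordance probabilities of all orders can be reproduced by a mixture of extremal copulas. Hofert and Koike (2019) had obtained the same polytope for Blomqvist's beta, and Hansen (2026) has recently compared its volume with that of the elliptope. The stationary counterpart of the polytope is the set of covariance sequences of $\pm1$-valued processes, studied by McMillan (1955) and Masry (1972).

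These results do not settle the question for mixing series. A stationary extremal mixture has the form $X_t=RY_t$, where the $Y_t$ are signs and one magnitude $R$ serves for all time. A path takes at most two values, and Kendall's tau cannot be estimated from it. We have not found an earlier treatment of attainability under mixing.

In this paper we determine the rates of decay for which the cut polytope remains the only constraint. Throughout we allow a *nugget*, meaning that the values at non-zero lags are multiplied by a factor $\lambda<1$. Example 1 shows that this cannot be avoided.

Our first main result is that short memory suffices. Every summable sequence allowed by the cut polytope is attained, for every $\lambda<1$, by a $\beta$-mixing series with an explicit mixing rate (Theorem 1). Under a positivity and geometric memory condition, all multivariate Kendall's taus at all lags can be matched with no nugget (Theorem 2). Long memory is covered when the spectral density is lower semicontinuous and satisfies a growth condition that we call tameness (Theorem 3).

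Our second main result is an obstruction with no finite-dimensional counterpart. The Kendall spectral density of a strongly mixing series, or of any function of independent noise, dominates a lower semicontinuous function of mass $1/3$ (Theorem 4). We deduce that every non-summable monotone rate of decay admits sequences that these processes can attain only after shrinkage by almost one half. For tame densities, any factor below one half can be achieved by a function of independent noise (Theorem 5). Blomqvist's beta suffers no such loss. The two coefficients therefore have the same attainable matrices in every dimension, but different attainable correlograms for these processes.

## 2. Kendall correlograms and serial signatures

A *time series* is a strictly stationary sequence $X=(X_t)_{t\in\mathbb Z}$ with a continuous margin $F$, and we write $U_t=F(X_t)$. Let $X^*$ be an independent copy of $X$ and set
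$$
S_t=\operatorname{sign}(X_t-X_t^*),\qquad \tau_X(h)=\mathbb E(S_0S_h).
$$
We call $S$ the *comparison process* and $\tau_X$ the *Kendall correlogram*. The Blomqvist and Spearman correlograms are the autocorrelation functions of $\operatorname{sign}(U_t-1/2)$ and $U_t$.

For finite $I\subset\mathbb Z$, the concordance probability $\kappa_I$ is the probability that the $S_t$, $t\in I$, all agree. These numbers form the *serial concordance signature*. Knowing them is equivalent to knowing the law of $S$ (McNeil et al., 2022, Proposition 2).

The coefficient $\beta(n)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ and the product of their laws. The series is $\beta$-mixing if $\beta(n)\to0$, and finitely dependent if $\beta(n)=0$ for some $n$.

**Definition 1.** A process is *regular* if $X_t=\phi((\omega_{t+s})_{s\in\mathbb Z})$, where $\phi$ is measurable and $\omega$ is a stationary sequence in a Polish space whose tail $\bigcap_t\sigma(\omega_s:s\le t)$ is trivial. It is a *Bernoulli shift* if $\omega$ can be taken to be iid.

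A $\beta$-mixing series is strongly mixing, and a strongly mixing series has a trivial tail and is therefore regular (Bradley, 2005).

A *correlogram* is any even real sequence $\tau$ with $\tau(0)=1$. For $\lambda\in[0,1]$, let $\tau^\lambda$ be the correlogram equal to $\lambda\tau(h)$ at all $h\ne0$.

**Definition 2.** A correlogram is *attainable* if, for every $d$, the matrix $(\tau(s-t))_{1\le s,t\le d}$ lies in the cut polytope $\operatorname{conv}\{yy^\top:y\in\{-1,1\}^d\}$.

Integrals over the circle, and the measure $|E|$ of a set of frequencies, refer to normalized Lebesgue measure. If $\tau(h)=\int e^{ih\theta}f(\theta)$, then $f$ is the spectral density of $\tau$, and $\tau^\lambda$ has density $\lambda f+1-\lambda$. Spectral densities are taken to be even.

We write $k_L(h)=(1-|h|/L)^+$ and let $K_L$ be the Fejér kernel, which has these Fourier coefficients and satisfies $0\le K_L\le K_L(0)=L$. A process $V$ is *symmetric* if $V$ and $-V$ have the same law. A *sign process* is a symmetric stationary process with values $\pm1$. The next lemma collects elementary and largely classical facts.

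**Lemma 1.**

(i) *A correlogram is attainable if and only if it is the covariance of a sign process, and if and only if it is the Kendall correlogram of a time series. The attainable correlograms form a convex set that is closed under pointwise limits.*

(ii) *Let $V$ be symmetric and stationary, with $|V_t|\le1$ and covariance $r$. Some sign process has covariance $r(h)$ at all $h\neq0$, and it can be taken to be a Bernoulli shift if $V$ is one. Moreover, $rk_L$ is the covariance of a symmetric stationary process bounded by $1$.*

(iii) *Every even integrable $f\ge0$ is the spectral density of a symmetric stationary process bounded by $(2\int f)^{1/2}$.*

(iv) *A correlogram with $\sum_{h\ge1}|\tau(h)|\le1/2$ is attainable.*

*Proof.* For (ii), use $\operatorname{sign}(V_t-\xi_t)$ with independent $\xi_t$ uniform on $(-1,1)$. For the second claim, concatenate independent copies of $(V_1,\dots,V_L)$ and shift by a uniform amount modulo $L$.

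In (i), the same concatenation gives a sign process with covariance $\tau k_L$, and a weak limit $Y$ as $L\to\infty$ has covariance $\tau$. If $R$ is an independent uniform variable on $(0,1)$, the comparison process of $RY_t$ equals $Y$ or $-Y^*$ according to whether $R>R^*$ or not. This is the extremal mixture of McNeil et al. (2022). Conversely, every comparison process is a sign process. The last assertion follows from Definition 2.

For (iii), use $(2\int f)^{1/2}\cos(\Theta t+\Phi)$, where $\Theta$ has density proportional to $f$ and $\Phi$ is an independent uniform phase.

For (iv), fix $h\geq1$, split $\mathbb Z$ into blocks of length $2h$ with a uniform shift, and pair each $t$ in the first half of a block with $t+h$. Give the pairs independent symmetric signs, equal within every pair or opposite within every pair. The covariance is $\pm1/2$ at lag $h$ and zero at other positive lags. Now take convex combinations with each other and with iid signs. ∎

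## 3. Dead leaves processes

In an extremal mixture, the copy with the larger magnitude decides every comparison. We localize this mechanism with the dead leaves model of Matheron (1968); see also Bordenave et al. (2006). For max-stable vectors, Dombry et al. (2018) identified Kendall's tau with the probability that a single Poisson point prevails at both sites. Formula (1) below is a signed analogue of that identity.

**Proposition 1.** *Let $\tau=\sum_{j\ge1}w_j\tau_j$ be a finite or countable convex combination of attainable correlograms, with all $w_j>0$. Suppose that $1\le M_1\le M_2\le\cdots$ satisfy*
$$
\tau_j(h)=0\ \text{ for } |h|>M_j,\qquad \sum_{h\ge1}h|\tau_j(h)|\le M_j .
$$
*For every $\lambda<1$, $\tau^\lambda$ is the Kendall correlogram of a Bernoulli shift such that, for some constant $C$ and all large $n$,*
$$
\beta(n)\le C\sum_{j:\,CM_j>n}w_j .
$$

*Proof.* Put $c=2+\log(1/w_1)$ and $L_j=\lceil 4cM_j/(1-\lambda)\rceil$. Define $\infty=u_0>u_1>\cdots$ by $e^{-2u_j}=w_1+\dots+w_j$. Call $[u_j,u_{j-1})$ the $j$th *layer*, and let $L(u)=L_j$ on it. The density $2e^{-2u}$ gives this layer mass $w_j$.

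Independently for each $s\in\mathbb Z$, take a Poisson process of depths $u>0$ with intensity $du/L(u)$. Each point is a *leaf* covering $\{s+1,\dots,s+L(u)\}$. A leaf in layer $j$ carries an independent sign process with covariance $\sigma_j$, to be chosen below.

Let $D_t$ be the least depth of a leaf covering $t$, and let $B_t$ be the sign of that leaf at $t$. Since $D_t$ is standard exponential,
$$
X_t=B_te^{-D_t}
$$
is a Bernoulli shift with uniform margin on $(-1,1)$.

The comparison $S_t$ equals $B_t$ if $D_t<D_t^*$, and $-B_t^*$ otherwise. By symmetry of the signs, $S$ is distributed as $B$ for a system of leaves with twice the intensity. In that system the leaves covering both $0$ and $h$ have intensity $2k_{L(u)}(h)\,du$. Those covering at least one of the two sites have intensity $2\{2-k_{L(u)}(h)\}\,du$. Different leaves carry independent centred signs, so $\tau_X(h)=\sum_j\pi_j(h)\sigma_j(h)$, where
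$$
\pi_j(h)=k_{L_j}(h)\int_{u_j}^{u_{j-1}}2\exp\Big(-2\int_0^u\{2-k_{L(v)}(h)\}\,dv\Big)\,du. \tag{1}
$$

Let $1\le h\le M_j$ and $x=h/L_j$. Since $L(v)\ge L_j$ in the inner integral,
$$
w_j\ge\pi_j(h)\ge\int_{u_j}^{u_{j-1}}2e^{-2u}(1-x-2ux)\,du\ge w_j(1-cx).
$$
The last step holds because the conditional mean of $2u$ on any layer is at most $1+2u_1=c-1$.

Set $\sigma_j(h)=\lambda\tau_j(h)w_j/\pi_j(h)$ for $1\le|h|\le M_j$, and $\sigma_j(h)=0$ for larger $|h|$. As $cx\le1/4$,
$$
\sum_{h\ge1}|\sigma_j(h)-\lambda\tau_j(h)|\le\frac{2cM_j}{L_j}\le\frac{1-\lambda}2 .
$$
Thus $\sigma_j$ is attainable by Lemma 1(iv) and convexity, and this choice gives $\tau_X=\tau^\lambda$.

Finally, let $n\ge L_1$ and let $i$ be the last index with $L_i\le n$; if there is no last index, then $\beta(n)=0$. A leaf meeting both $(-\infty,0]$ and $[n,\infty)$ covers $0$ and has depth below $u_i$. Such a leaf exists with probability at most
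$$
u_i\le\frac{1-e^{-2u_i}}{2w_1}=\frac1{2w_1}\sum_{j>i}w_j .
$$
Deleting all such leaves makes the past and the future independent. The triangle inequality for total variation then gives $\beta(n)\le3u_i$. ∎

## 4. Characterization under short memory

### 4.1 Kendall correlograms

**Theorem 1.** *Let $\tau$ be attainable and absolutely summable. For every $\lambda<1$, $\tau^\lambda$ is the Kendall correlogram of a Bernoulli shift such that, for some constant $C$ and all large $n$,*
$$
\beta(n)\le C\sum_{h>n/C}|\tau(h)| .
$$

*Proof.* Let $e(h)=\tau(h)\{1-k_L(h)\}$ and $\eta=2\sum_{h\ge1}|e(h)|$. By dominated convergence we can choose $L$ so that $\lambda(1+\eta)<1$.

Let $\chi_h$ be the correlogram equal to $\tfrac12\operatorname{sign}e(h)$ at lags $\pm h$ and to zero at all other non-zero lags. At non-zero lags,
$$
\frac{\tau}{1+\eta}=\frac{1}{1+\eta}\,\tau k_L+\sum_{h\ge1}\frac{2|e(h)|}{1+\eta}\,\chi_h .
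$$
By Lemma 1 this is a convex combination of attainable correlograms. Apply Proposition 1 with the factor $\lambda(1+\eta)$, taking $M=L^2$ for the first term and $M=\max(h,L^2)$ for $\chi_h$. The weight of $\chi_h$ is at most $2|\tau(h)|$, which gives the rate. ∎

**Corollary 1.** *Let $\tau$ be a correlogram.*

(i) *All $\tau^\lambda$ with $\lambda<1$ are Kendall correlograms of finitely dependent series if and only if $\tau$ is attainable and has finite range.*

(ii) *All $\tau^\lambda$ with $\lambda<1$ are Kendall correlograms of geometrically $\beta$-mixing series if and only if $\tau$ is attainable and decays geometrically.*

*Proof.* Sufficiency follows from Theorem 1. Necessity follows from Lemma 1(i) and the bound $|\tau_X(h)|\le4\beta(h)$. This bound holds because the joint law of $(X_0,X_0^*)$ and $(X_h,X_h^*)$ is within $2\beta(h)$ of the product law. ∎

**Example 1.** Let $\tau(1)=c$ and $\tau(h)=0$ for $h\ge2$. A Gaussian copula process requires $|\sin(\pi c/2)|\le1/2$, that is, $|c|\le1/3$. By Lemma 1(iv) and Corollary 1, finitely dependent series attain every $|c|<1/2$. Values with $|c|>1/2$ violate positive semi-definiteness.

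The endpoints are attainable, but not by a regular series. If $c=1/2$, every alternating sum of consecutive $S_t$ has second moment $1$. With an odd number of terms, it must therefore equal $\pm1$. A run of odd length, together with its two neighbours, would give $\pm3$. Hence sign changes never occur an odd distance apart, although each has probability $1/4$.

This is impossible for regular $X$, because $S$ is then mixing in the sense of ergodic theory. For $c=-1/2$, apply the argument to $(-1)^tS_t$.

### 4.2 Serial concordance signatures

We next match the whole signature. Say that a sign process $Y$ has *geometric memory* if
$$
g(y)=\mathbb P(Y_0=y_0\mid Y_1=y_1,Y_2=y_2,\dots)
$$
has a positive version such that, for some $b>0$, some $r\in(0,1)$ and all $n\ge0$,
$$
|\log g(y)-\log g(y')|\le br^n\quad\text{whenever }y\text{ and }y'\text{ share their first }n\text{ entries}. \tag{2}
$$
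This includes every symmetric Markov chain of finite order with positive transition probabilities. The proof below uses the standard invariant cone for a transfer operator (Bowen, 1975).

**Theorem 2.** *Every sign process with geometric memory has the law of the comparison process of a geometrically $\beta$-mixing Bernoulli shift.*

*Proof.* Let $P$ be the law of $(Y_0,Y_1,\dots)$. Choose $\Lambda$ with $\Lambda'=r(\Lambda+b)<\Lambda$, and set $\delta=e^{-\Lambda'}(1-\Lambda'/\Lambda)$. Let $\mathcal C$ be the set of positive probability densities $\varphi$ with respect to $P$ that satisfy (2) with $\Lambda$ in place of $b$.

Under the law $\varphi P$, given that the first sign is $a$, the remaining sequence has density $\varphi_a(y)\propto\varphi(ay)g(ay)$. This density satisfies (2) with constant $\Lambda'$, and hence $\varphi_a\ge e^{-\Lambda'}$. On $z\ge-\Lambda'$, the derivative of $\log(e^z-\delta)$ is at most $\Lambda/\Lambda'$. Consequently
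$$
\widetilde\varphi_a=\frac{\varphi_a-\delta}{1-\delta}\in\mathcal C .
$$

Consider a recursion that, in state $\varphi$, emits the sign $a$ with probability $(\varphi P)(y_0=a)$ and moves to state $\widetilde\varphi_a$. Let $Q$ be the law of its output when started at $\varphi=1$. Since $P$ is symmetric, so is $Q$.

Now modify the recursion by resetting the state to $1$ with probability $\delta$ after each emission. We have $(1-\delta)\widetilde\varphi_a+\delta=\varphi_a$. Induction on the length of a word therefore shows that the modified recursion, started at $\varphi$, has output law $\varphi P$. In particular, a sequence with law $Q$ that is restarted independently with probability $\delta$ at each step has law $P$.

To construct $X$, take a Poisson process on $\mathbb R$ with rate $-\tfrac12\log(1-\delta)$. Attach to each point $s$ an independent sequence $\varepsilon^{(s)}$ with law $Q$. For $t\in\mathbb Z$, let $s$ be the last point not exceeding $t$, and put
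$$
X_t=\varepsilon^{(s)}_{t-\lceil s\rceil}\,e^{-(t-s)} .
$$
This is a Bernoulli shift with a continuous margin. A point in $(0,n]$ erases the influence of all earlier points, so $\beta(n)\le(1-\delta)^{n/2}$.

Each comparison of $X$ and $X^*$ is decided by the most recent point of either copy. By symmetry of $Q$, the process $S$ is a concatenation of sequences with law $Q$, restarted independently with probability $\delta$ at each integer. Given the time of the first restart after $-n$, its continuation has the stationary law $P$. That restart precedes time $0$ with probability tending to $1$ as $n\to\infty$. Hence $(S_0,S_1,\dots)$ has law $P$. ∎

**Corollary 2.** *Let $(\kappa_I)$ be the signature of a $d$-dimensional extremal mixture whose weights are all positive. It is the signature of $d$ consecutive values of a geometrically $\beta$-mixing series if and only if $\kappa_I=\kappa_{I+1}$ for all $I\subseteq\{1,\dots,d-1\}$.*

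*Proof.* Necessity is clear. Conversely, the signature corresponds to a positive symmetric law on $\{-1,1\}^d$ whose first $d-1$ and last $d-1$ coordinates have the same distribution. This law defines a stationary Markov chain of order $d-1$, to which Theorem 2 applies. ∎

## 5. Correlograms with long memory

When $\tau$ is not summable, its tail cannot be corrected one lag at a time, and we work with frequencies instead.

**Definition 3.** A spectral density $f$ is *tame* if there is a constant $C$ such that $f*K_L\le C(1+f)$ almost everywhere, for all $L$.

Bounded densities are tame. So are the usual long memory densities, which are continuous apart from finitely many poles $\theta_i$, near which they are comparable to $|\theta-\theta_i|^{-\alpha_i}$ with $0<\alpha_i<1$. Indeed, the Fejér means of $|\theta|^{-\alpha}$ are bounded by a constant multiple of $|\theta|^{-\alpha}$. With the value $\infty$ at the poles, these densities are also lower semicontinuous.

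The following stability property is proved in Appendix A. We need it for the positive results here and for the counterexamples in Section 7.

**Proposition 2.** *Let $\tau$ be attainable with a tame spectral density $f$, and let $\lambda<1$. There exists $\gamma>0$ such that the following hold for every correlogram $\widetilde\tau$ with a spectral density $\widetilde f\ge0$ satisfying $\int|\widetilde f-f|\le\gamma$.*

(i) *$\widetilde\tau^\lambda$ is the covariance of a sign process that is a Bernoulli shift.*

(ii) *If $\widetilde f$ is lower semicontinuous, $\widetilde\tau^\lambda$ is a countable convex combination of attainable correlograms of finite range.*

**Theorem 3.** *Let $\tau$ be attainable with a tame spectral density $f$, and let $\lambda<1$.*

(i) *If $f$ is lower semicontinuous, $\tau^\lambda$ is the Kendall correlogram of a $\beta$-mixing Bernoulli shift.*

(ii) *In all cases, there is a Bernoulli shift with Blomqvist correlogram $\tau^\lambda$ and Kendall correlogram $\tau^{\lambda/2}$.*

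*Proof.* For (i), apply Proposition 2(ii) and then Proposition 1, each with the factor $\sqrt\lambda$.

For (ii), let $Y$ be the sign process of Proposition 2(i). Put $X_t=R_tY_t$, where the $R_t$ are iid uniform on $(0,1)$ and independent of $Y$. The median of $X_t$ is zero, so the Blomqvist correlogram is $\tau^\lambda$. Each $S_t$ equals $Y_t$ or $-Y_t^*$ according to an independent fair coin. Two distinct times use the same copy with probability $1/2$, so $\tau_X=\tau^{\lambda/2}$. ∎

## 6. The spectrum of Kendall's tau

Every even probability density on the circle is the Pearson spectral density of a Gaussian Bernoulli shift. Kendall spectral densities are subject to a further restriction. Its proof combines the decomposition of Hoeffding (1948) with the classical martingale basis of a process with trivial tail.

**Theorem 4.** *Let $X$ be a regular time series. Its Kendall and Spearman correlograms have spectral densities $f$ and $f_\rho$, and*
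$$
f=\tfrac23f_\rho+f_0\quad\text{almost everywhere},
$$
*where $f_0$ is non-negative and lower semicontinuous, with $\int f_0=1/3$.*

*Proof.* Let $\mathcal F_t=\sigma(\omega_s:s\le t)$, with $\omega$ as in Definition 1. Since the tail is trivial, the centred square-integrable functions of $\omega$ form the orthogonal sum of the spaces
$$
H_t=L^2(\mathcal F_t)\ominus L^2(\mathcal F_{t-1}).
$$
The variables $\xi-\mathbb E(\xi\mid\mathcal F_{-1})$, with $\xi$ bounded and $\mathcal F_0$-measurable, are dense in $H_0$. The Gram–Schmidt procedure thus gives a countable orthonormal basis $(e^a_0)$ of $H_0$ consisting of bounded variables. Write $e^a_t$ for their shifts and $e^{*a}_t$ for the same functions of the independent copy $\omega^*$.

The centred square-integrable functions of $(\omega,\omega^*)$ have an orthonormal basis made up of the sequences
$$
(e^a_t)_{t\in\mathbb Z},\qquad(e^{*b}_t)_{t\in\mathbb Z},\qquad(e^a_te^{*b}_{t+s})_{t\in\mathbb Z},
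$$
indexed by $a$, $b$ and $s\in\mathbb Z$. Hence $S$ is a sum of mutually uncorrelated moving averages, one for each sequence. The first two families together contribute
$$
\mathbb E(S_t\mid\omega)+\mathbb E(S_t\mid\omega^*)=2(U_t-U_t^*),
$$
which has spectral density $\tfrac23f_\rho$. The remainder
$$
N_t=S_t-2(U_t-U_t^*) \tag{3}
$$
has variance $1/3$ and spectral density
$$
f_0(\theta)=\sum_{a,b,s}\Big|\sum_tc^{abs}_te^{it\theta}\Big|^2,\qquad c_t^{abs}=\mathbb E(S_0e^a_te^{*b}_{t+s}).
$$
A countable sum of non-negative continuous functions is lower semicontinuous. It therefore suffices to show that $\sum_t|c^{abs}_t|<\infty$ for fixed $a,b,s$.

For an interval $I\subseteq[0,1]$, let $v_I^a(t)=\mathbb E\{\mathbf 1_I(U_0)e^a_t\}$. The $e^a_t$ are bounded martingale differences, so the inequality of Burkholder (1973) gives
$$
\Big\|\sum_tx_te^a_t\Big\|_{L^4}\le C_a\|x\|_{\ell^2}
$$
for finitely supported $x$. By Hölder's inequality and duality,
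$$
\|v^a_I\|_{\ell^2}\le C_a|I|^{3/4}. \tag{4}
$$

Let $I$ range over the dyadic subintervals of $[0,1)$, with left and right halves $I_-$ and $I_+$. Then
$$
S_0=\sum_I\{\mathbf 1_{I_+}(U_0)\mathbf 1_{I_-}(U_0^*)-\mathbf 1_{I_-}(U_0)\mathbf 1_{I_+}(U_0^*)\},
$$
where almost surely exactly one term is non-zero. By independence of the two copies,
$$
c^{abs}_t=\sum_I\{v^a_{I_+}(t)v^b_{I_-}(t+s)-v^a_{I_-}(t)v^b_{I_+}(t+s)\}.
$$
The Cauchy–Schwarz inequality and (4) now yield
$$
\sum_t|c^{abs}_t|\le2C_aC_b\sum_{m\ge0}2^m\,2^{-3m/2}<\infty .
$$
This completes the proof. ∎

## 7. The threshold at summability

Call a non-negative function on the circle *thin* if its essential infimum on every arc is zero. By Theorem 4, a regular series cannot have a thin Kendall spectral density. We first show that thin functions exist at every non-summable monotone rate of decay.

**Lemma 2.** *Let $b(0)\ge b(1)\ge\cdots$ tend to zero, with $\sum_hb(h)=\infty$. There are even functions $\psi$ with values in $[0,1]$ and arbitrarily small integral such that $1-\psi$ is thin and $|\widehat\psi(h)|\le2b(|h|)$ for all $h$.*

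*Proof.* The numbers $q_N=N\{b(N)-b(N+1)\}$ have an infinite sum. We can therefore find disjoint finite sets $I_1,I_2,\dots$ of positive integers, each lying as far out as we wish, and weights $0\le p_N\le q_N$ that sum to $1$ on each $I_j$. Put
$$
B_j=\sum_{N\in I_j}p_NK_N/N .
$$
Then $0\le B_j\le B_j(0)=1$ and $\int B_j\le1/\min I_j$. Outside any neighbourhood of $0$, the function $B_j$ tends uniformly to zero as $\min I_j\to\infty$. Moreover,
$$
\sum_j|\widehat B_j(h)|\le\sum_{N>|h|}q_N/N\le b(|h|).
$$

Let $(\theta_j)$ be dense in $(0,\pi)$. Starting from $\psi_0=0$, define
$$
\psi_j(\theta)=\psi_{j-1}(\theta)+(1-2^{-j})\{1-\psi_{j-1}(\theta_j)\}\{B_j(\theta-\theta_j)+B_j(\theta+\theta_j)\}.
$$
If $\psi_{j-1}<1$ everywhere, then by continuity the same holds for $\psi_j$, provided that $I_j$ lies far enough out. We also have $1-\psi_j(\pm\theta_j)\le2^{-j}$.

Let $\psi$ be the increasing limit of the $\psi_j$. Every arc contains $\theta_j$ or $-\theta_j$ for arbitrarily large $j$, and hence contains a subarc on which $1-\psi\le1-\psi_j<2^{1-j}$. Thus $1-\psi$ is thin. The other claims follow from the bounds on $B_j$. ∎

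**Theorem 5.** *Let $a(h)$ be positive and non-increasing. Let $\mathcal A$ be the set of attainable correlograms that have a tame spectral density and satisfy $\tau(h)=O(a(h))$. Let $\lambda^*$ be the supremum of those $\lambda\in[0,1]$ for which every $\tau^\lambda$, $\tau\in\mathcal A$, is the Kendall correlogram of a regular series. Then*
$$
\lambda^*=\begin{cases}1&\text{if }\sum_ha(h)<\infty,\\[2pt] 1/2&\text{if }\sum_ha(h)=\infty.\end{cases}
$$
*For Blomqvist correlograms the corresponding supremum is $1$ in both cases. The same statements hold with "bounded" in place of "tame".*

*Proof.* The lower bounds follow from Theorems 1 and 3. Suppose that $\sum_ha(h)=\infty$ and fix $\lambda\in(1/2,1]$. We construct $\tau\in\mathcal A$, with a bounded spectral density, such that no regular series has Kendall correlogram $\tau^\lambda$. We may assume that $a(h)\to0$, since otherwise we can replace $a(h)$ by $1/(h+1)$.

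We begin with a bound on variances. Let $m_n$ be the supremum of $\mathbb E(Z-Z^*)^2$ over iid pairs $Z,Z^*$ in $[0,2]$ that satisfy
$$
\mathbb E\big[\{(|Z-Z^*|-1)^+\}^2\big]\le1/n. \tag{5}
$$
Any weak limit of such laws as $n\to\infty$ has a support of diameter at most $1$, and hence variance at most $1/4$. By compactness, $\limsup m_n\le1/2$. We may therefore choose $n$, and then $L$, $\mu<1$ and $\gamma>0$, so that
$$
\lambda\mu(1-n/L-\gamma)>m_n+1/n. \tag{6}
$$
The correlogram $k_L$ is attainable by Lemma 1 and has the bounded density $K_L$. Decrease $\gamma$ if necessary, so that Proposition 2 applies to $k_L$ with the factor $\mu$.

Take $\psi$ from Lemma 2 with $b(h)=a(h+L)$, and set
$$
\widetilde f=\frac{K_L(1-\psi)}{\int K_L(1-\psi)} .
$$
If $\int\psi$ is small enough, then $\int|\widetilde f-K_L|\le\gamma$. The density $\widetilde f$ is bounded and thin. Since $K_L$ has degree less than $L$, the Fourier coefficients of $\widetilde f$ satisfy $\widetilde\tau(h)=O(a(h))$. By Proposition 2(i), $\tau=\widetilde\tau^\mu$ belongs to $\mathcal A$.

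Suppose that a regular series has Kendall correlogram $\tau^\lambda$. The function $f_0$ of Theorem 4 then satisfies $f_0\le\lambda\mu\widetilde f+1-\lambda\mu$ almost everywhere. If $f_0$ exceeded $1$ at one point, it would do so on an arc, contradicting the thinness of $\widetilde f$. Hence $f_0\le1$.

Let bars denote averages over $t=1,\dots,n$, and put $Z=2\bar U$. By (3), $\bar S=Z-Z^*+\bar N$, where $Z-Z^*$ and $\bar N$ are uncorrelated and
$$
\mathbb E\bar N^2=\frac1n\int f_0K_n\le\frac1n .
$$
As $|\bar S|\le1$, we have $(|Z-Z^*|-1)^+\le|\bar N|$. Thus (5) holds, and
$$
\mathbb E\bar S^2\le m_n+1/n .
$$

On the other hand, $\widetilde\tau(h)\ge1-n/L-\gamma$ for $|h|<n$, so
$$
\mathbb E\bar S^2=\frac1{n^2}\sum_{s,t=1}^n\tau^\lambda(s-t)\ge\lambda\mu(1-n/L-\gamma).
$$
This contradicts (6). ∎

**Remark 1.** No mass larger than $1/3$ can be guaranteed for a lower semicontinuous minorant in Theorem 4. By Proposition 2(i) and Lemma 2, for each $\mu<1$ there is a Bernoulli sign process $Y$ with spectral density $\mu\widetilde f+1-\mu$, where $\widetilde f$ is bounded and thin. Let $r$ be its covariance, and use independent copies of $Y$ as the binary digits of $U_t$.

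The Spearman correlogram is then $r$. By independence of the digits, the maximal correlation of $U_0$ and $U_h$ is $|r(h)|$. Since $N_t$ is centred in each of $U_t$ and $U_t^*$, it follows that $|\mathbb EN_0N_h|\le r(h)^2/3$, which is summable. Thus $f_0$ has a continuous version, and every lower semicontinuous minorant of $f$ has mass at most $1/3+2(1-\mu)/3$.

**Remark 2.** Theorem 5 is sharp for classes of correlograms, but it does not decide every individual one. In general we leave open the case $\lambda=1$, the case of densities that are not tame, and the best factor for a given density with no lower semicontinuous version. The obstruction is proved for regular series, and we make no claim that it holds for all ergodic series.

## Appendix A. Additional material on bounded processes

This appendix proves Proposition 2. The difficulty is that removing frequencies from a bounded process usually makes it unbounded. The scheme of truncating and then correcting by iteration is in the spirit of de Leeuw et al. (1977). All sets of frequencies below are measurable and symmetric about zero.

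**Lemma 3.** *Let $Z_t=\phi(\omega_t,\dots,\omega_{t+\ell-1})$ be a symmetric process bounded by $1$, where $\omega$ is iid. Let $A$ be an independent stationary process bounded by $1$, and let $Y_t=A_tZ_t$ have spectral density $f_Y$. For a set $G$ of frequencies, let $m_k$ be the Fourier coefficients of $\mathbf 1_G$, and put $W_t=\sum_km_kY_{t-k}$. For $\eta>0$, the process*
$$
Y_t-\eta\sin(W_t/\eta)
$$
*has a spectral density within $C|G|^{1/2}$ of $f_Y\mathbf 1_{G^c}$ almost everywhere, where $C$ depends only on $\ell$ and $\eta$.*

*Proof.* We have $f_Y\le2\ell$, $\sum_km_k^2=|G|$ and $\mathbb EW_t^2\le2\ell|G|$. The odd function $e(w)=w-\eta\sin(w/\eta)$ satisfies $|e'(w)|\le|w|/\eta$ and $|e''|\le1/\eta$.

Let $T=\sum_tc_te(W_t)$, where $c$ is finitely supported and $\sum_t c_t^2=1$. Symmetry gives $\mathbb E(T\mid A)=0$. Write $\Delta_s$ for the change caused by resampling $\omega_s$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) extends to countably many variables by martingale convergence. Applied conditionally on $A$, it gives
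$$
\mathbb ET^2\le\tfrac12\sum_s\mathbb E(\Delta_sT)^2 .
$$

Resampling $\omega_s$ changes $Y_r$ only for $s-\ell<r\le s$, and by at most $2$. By Taylor's formula,
$$
\Delta_sT=\sum_{s-\ell<r\le s}b_r\,\Delta_sY_r+R_s,
$$
where
$$
b_r=\sum_tc_te'(W_t)m_{t-r},\qquad |R_s|\le\frac{2\ell}\eta\sum_t|c_t|\sum_{s-\ell<r\le s}m_{t-r}^2 .
$$
Convolution with $m$ is a contraction on square-summable sequences, so $\mathbb E\sum_rb_r^2\le2\ell|G|/\eta^2$. Young's inequality gives $\sum_sR_s^2\le4\ell^4|G|^2/\eta^2$. Hence
$$
\mathbb ET^2\le4\ell^2\,\mathbb E\sum_rb_r^2+\mathbb E\sum_sR_s^2\le12\ell^4|G|/\eta^2 .
$$

Since $c$ is arbitrary, $e(W_t)$ has a spectral density bounded by $12\ell^4|G|/\eta^2$. The process in the statement is the sum of $e(W_t)$ and $Y_t-W_t$, and the latter has density $f_Y\mathbf 1_{G^c}\le2\ell$. The claim follows from the triangle inequality for square roots of spectral densities. ∎

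Lemma 3 removes only sets that are small relative to the memory $\ell$. We overcome this by dividing time among many widely separated memory lengths.

**Lemma 4.** *Let $f$ be the tame spectral density of a symmetric stationary process bounded by $1$, and let $\epsilon>0$. There exists $\gamma_0>0$ such that, whenever $|E|\le\gamma_0$, some symmetric Bernoulli shift bounded by $1+\epsilon$ has a spectral density $g$ with*
$$
g\le f\mathbf 1_{E^c}+\epsilon\quad\text{almost everywhere},\qquad\int g\ge\int f-\epsilon .
$$

*Proof.* We first approximate $f*K_L$ uniformly by the density of a process of the form $Z$ in Lemma 3. By Lemma 1(ii), $f*K_L$ is the density of a symmetric process bounded by $1$. Attach to each $s\in\mathbb Z$ an independent copy $Y^{[s]}$ of this process and an independent uniform label. Put $Z_t=Y^{[s]}_{t-s}$, where $s$ has the largest label in $\{t,\dots,t+\ell-1\}$. This multiplies the covariance at lag $h$ by $(\ell-|h|)^+/(\ell+|h|)$. As the covariance has finite range, the density of $Z$ converges uniformly to $f*K_L$ when $\ell\to\infty$.

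Let $\delta=\epsilon/4$. Take an integer $N\ge C/\delta$, with $C$ from Definition 3, and put $\eta=\delta/N$. For $j=1,\dots,N$ in turn, make the following choices.

1. Choose $L_j$ so that $f_j=f*K_{L_j}$ and $E_j=\{f_j>f+\delta\}$ satisfy $|E_j|\le\gamma_i/N$ for all $1\le i<j$. This is possible because Fejér means converge in $L^1$.
2. Choose a process $Z^{(j)}$ as above, with memory $\ell_j$, whose density is within $\delta/2$ of $f_j$.
3. Choose $\gamma_j\in(0,\delta/L_j]$ so that the error in Lemma 3, for $\ell_j$ and $\eta$, is at most $\delta/N$ whenever $|G|\le\gamma_j$.

Let $\gamma_0=\min_{j\ge1}\gamma_j/N$. If $|E|\le\gamma_0$, then the set
$$
G_j=E\cup E_{j+1}\cup\dots\cup E_N
$$
has measure at most $\gamma_j$.

Let $J_t$ be a stationary chain that is redrawn uniformly from $\{1,\dots,N\}$ with a small probability at each step. Take $J$ and the $Z^{(j)}$ to be mutually independent. If the redrawing probability is small enough, $Y^{(j)}_t=\mathbf 1_{\{J_t=j\}}Z^{(j)}_t$ has a density within $\delta/N$ of $f_j/N$.

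Apply Lemma 3 to each $Y^{(j)}$ with the set $G_j$, and let $V$ be the sum of the resulting processes. It is a symmetric Bernoulli shift. At most one $Y_t^{(j)}$ is non-zero at any time, so $|V_t|\le1+N\eta=1+\delta$. Given $J$, the summands are independent and centred. The density of $V$ is therefore within $2\delta$ of
$$
\bar g=\frac1N\sum_{j=1}^Nf_j\mathbf 1_{G_j^c}.
$$

The function $\bar g$ vanishes on $E$. Since $f_j\le L_j$, we have $\int\bar g\ge\int f-\delta$. If $\theta\in E_j\setminus G_j$, then $j$ is the last index for which $\theta\in E_j$. Thus at each frequency at most one term of the sum exceeds $f+\delta$, and that term is at most $C(1+f)$. It follows that $\bar g\le(1+\delta)f+2\delta$. The process $V/\sqrt{1+\delta}$ has the required properties. ∎

*Proof of Proposition 2.* Choose $\epsilon>0$ so that
$$
\lambda\big(1+\epsilon+4\sqrt{3\epsilon}\big)^2\le1 .
$$
Let $\gamma=\epsilon\gamma_0/2$, with $\gamma_0$ from Lemma 4.

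For part (i), apply Lemma 4 with $E=\{\widetilde f<f-\epsilon\}$, which has measure at most $\gamma_0$ by Markov's inequality. We obtain a process $V^{(0)}$, bounded by $1+\epsilon$, whose density $g_0$ satisfies
$$
r_1:=\widetilde f+2\epsilon-g_0\ge0,\qquad\int r_1\le3\epsilon .
$$

Suppose that $r_n\ge0$ is even, with $\int r_n\le\mu_n:=3\epsilon\,4^{1-n}$. Choose a bounded truncation $r_n'\le r_n$ with $\int(r_n-r_n')\le\mu_n/12$. By Lemma 1(iii), $r_n'$ is the density of a process bounded by $\sqrt{2\mu_n}$. After rescaling, Lemma 4 gives a symmetric Bernoulli shift $V^{(n)}$, bounded by $2\sqrt{\mu_n}$, whose density satisfies
$$
g_n\le r_n'+\mu_n/12,\qquad\int g_n\ge\int r_n'-\mu_n/12 .
$$
Then $r_{n+1}=r_n+\mu_n/12-g_n$ is non-negative and has integral at most $\mu_n/4=\mu_{n+1}$.

Take the $V^{(n)}$ to be independent and let $V=\sum_{n\ge0}V^{(n)}$. This is a symmetric Bernoulli shift bounded by $1+\epsilon+4\sqrt{3\epsilon}$. Since $r_n\to0$ in $L^1$, its density $\sum_ng_n$ equals $\widetilde f$ plus a constant. Its covariance at non-zero lags is therefore exactly $\widetilde\tau$. Lemma 1(ii), applied to $\sqrt\lambda\,V$, proves (i).

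For part (ii), recall that a non-negative lower semicontinuous function is an increasing limit of non-negative continuous functions. Choose a continuous even $\varphi\le\widetilde f$ with $\int|\varphi-f|\le2\gamma$. Lemma 4, with $E=\{\varphi<f-\epsilon\}$, gives a process bounded by $1+\epsilon$ whose density satisfies $g_0\le\varphi+2\epsilon$ and $\int g_0\ge1-\epsilon$.

By Fejér's theorem, the trigonometric polynomial $p_0=g_0*K_L$ satisfies $p_0\le\varphi+3\epsilon$ for large $L$. Hence $r=\widetilde f+4\epsilon-p_0$ is lower semicontinuous, with $r\ge\epsilon$ and $\int r\le5\epsilon$.

Write $r$ as the limit of a strictly increasing sequence of positive continuous even functions. By uniform approximation, insert an even trigonometric polynomial between each consecutive pair. Taking differences gives $r=\sum_{n\ge1}p_n$, where the $p_n$ are positive even trigonometric polynomials.

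By Lemma 1(ii) and (iii), the correlograms given at non-zero lags by
$$
\tau_0=\frac{\widehat p_0}{(1+\epsilon)^2},\qquad\tau_n=\frac{\widehat p_n}{2\int p_n}\quad(n\ge1)
$$
are attainable, and they have finite range. At non-zero lags,
$$
\widetilde\tau^\lambda=\lambda(1+\epsilon)^2\tau_0+\sum_{n\ge1}\Big(2\lambda\int p_n\Big)\tau_n .
$$
The weights sum to at most $\lambda\{(1+\epsilon)^2+10\epsilon\}\le1$. Assigning the remaining weight to iid signs proves (ii). ∎
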